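# A POINTWISE CRITERION FOR HESS'S CONDITION (P)

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Hess showed that a $C^1$ functional whose derivative satisfies his condition (P) is weakly sequentially lower semicontinuous. For integrals $\int W(\nabla u)\,dx$ of $p$-growth on $W_0^{1,p}$, $1<p<\infty$, we prove that (P) holds whenever the Legendre–Hadamard form of $W$ is sufficiently close, in ratio, to that of the $p$-Dirichlet integrand. Nothing is assumed about second derivatives in directions of higher rank, and $W$ need not be polyconvex. For nonvariational systems in at least two dependent and two independent variables, the same criterion is valid if and only if $p<3$. For integrands meeting the criterion we obtain infinitely many eigenfunctions if $W$ is even, and interior $C^{1,\alpha}$ regularity of all weak solutions if $p=2$.

**Introduction.** A mapping $T$ of a real reflexive Banach space $X$ into $X^*$ satisfies *condition* (P) of Hess [5] if $u_\nu\rightharpoonup u$ implies $\limsup\,(Tu_\nu,u_\nu-u)\ge0$. Hess proved that a $C^1$ function $f$ whose derivative has this property is weakly sequentially lower semicontinuous, and applied this to the eigenvalue problem $f'u=\lambda g'u$. For $f(u)=\int W(\nabla u)\,dx$ with vector-valued $u$, Morrey's theorem [13] continues the chain:
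$$\text{(P)}\ \Longrightarrow\ \text{weak lower semicontinuity}\ \Longrightarrow\ \text{Legendre–Hadamard ellipticity}.$$
The last property is a pointwise one. Neither implication can be reversed; see [17, Theorem 3.4] for the first and [15] for the second. We ask whether both can be reversed at the cost of a constant.

**PROBLEM.** *Let $e$ be the $p$-Dirichlet integral, and let $h$ be a multiple integral such that $e+h$ and $e-h$ are elliptic. Does $(Ce+h)'$ satisfy* (P), *with $C$ independent of $h$?*

For systems in divergence form, (P) is closely tied to quasimonotonicity, an integral inequality over all test functions studied by Zhang [18], Hamburger [4] and Landes [11]. This inequality holds for convex integrands, null Lagrangians, elliptic quadratic forms and some special nonconvex integrands; see [4], [8]. Kristensen [10] showed that a smooth strictly elliptic integrand agrees near each point with a quasiconvex one, but that this local property does not imply quasiconvexity. We know of no earlier result deriving (P), or even semicontinuity, for general nonquadratic integrands from a bound on the Legendre–Hadamard ellipticity ratio. The difficulty is that such a bound does not control the full Hessian, even after a null Lagrangian is subtracted.

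In §1 we solve the Problem affirmatively for integrands depending on $\nabla u$ alone, and find the exact range of $p$ in which the variational structure can be dropped (Theorem 1). The proof subtracts a different null Lagrangian at each scale. In §2 we deduce a two-sided converse of Hess's semicontinuity theorem and a result on eigenvalues (Theorem 2). In §3 we prove everywhere regularity for $p=2$ (Theorem 3), and show that the criterion covers nonconvex functionals with nonpolyconvex integrands.

**1.** Let $\mathbb M$ be the Euclidean space of real $m\times n$ matrices, $\Omega\subset\mathbb R^n$ a nonempty bounded open set, $1<p<\infty$, and $X=W_0^{1,p}(\Omega;\mathbb R^m)$. By a *field* we mean a continuous map $\sigma:\mathbb M\to\mathbb M$ with $|\sigma(\xi)|\le K(1+|\xi|)^{p-1}$ for some $K$. It defines a bounded continuous operator $T_\sigma:X\to X^*$ by
$$(T_\sigma u,v)=\int_\Omega\sigma(\nabla u)\cdot\nabla v\,dx .$$
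An operator $T$ is of *type* $(S)^+$ if $u_\nu\rightharpoonup u$ and $\limsup\,(Tu_\nu,u_\nu-u)\le 0$ imply $u_\nu\to u$.

Fix $\mu\in\{0,1\}$ and put $V(\xi)=p^{-1}(\mu+|\xi|^2)^{p/2}$ and $J=DV$.

DEFINITION. For a field $\tau$, let $[\tau]$ be the least $t\in[0,\infty]$ such that
$$|(\tau(\xi+\eta)-\tau(\xi))\cdot\eta|\le t\,(J(\xi+\eta)-J(\xi))\cdot\eta$$
for all $\xi\in\mathbb M$ and all $\eta$ *of rank one*.

Thus $[\tau]\le t$ means that $tJ+\tau$ and $tJ-\tau$ are both elliptic in the sense of Legendre and Hadamard.

**THEOREM 1.** (i) *There is a constant $C_0=C_0(m,n,p)$ with the following property. Let $\tau$ be a field with $[\tau]<\infty$, and suppose that $\tau$ is a gradient or that $p<3$. Then $T_{tJ+\tau}$ satisfies* (P) *for $t\ge C_0[\tau]$. For $t>C_0[\tau]$ it is coercive and of type $(S)^+$.*

(ii) *If $p\ge3$ and $m,n\ge2$, there is a field $\tau$ with $[\tau]=0$ such that $T_{J+\tau}$ does not satisfy* (P).

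The constant $C_0$ does not depend on the growth constant $K$. We do not determine its best value. For $p=2$, part (i) shows that a $C^1$ field $\sigma$ with
$$\Lambda_1|\eta|^2\le D\sigma(\xi)\eta\cdot\eta\le\Lambda_2|\eta|^2\qquad(\operatorname{rank}\eta=1),\quad\Lambda_1>0,$$
generates an operator of type $(S)^+$ whenever $(\Lambda_2-\Lambda_1)/(\Lambda_2+\Lambda_1)<1/C_0$.

Below, $c$ and $C$ denote positive constants depending only on $p$ and the dimensions, while $C'$ may also depend on the other data. Put $p_-=\min(p,2)$, $p_+=\max(p,2)$, and
$$\omega_A(r)=(\mu+|A|+r)^{p-2}r^2\quad(A\in\mathbb M,\ r>0),\qquad\omega_A(0)=0 .$$
We use the elementary inequalities
$$t^{p_-}\omega_A(r)\le\omega_A(tr)\le t^{p_+}\omega_A(r)\quad(t\ge1),\qquad \omega_\xi(r)\le C\omega_A(r)\quad(|\xi-A|\le r),\tag{1}$$
and the standard ones
$$c\,\omega_A(|\zeta|)\le(J(A+\zeta)-J(A))\cdot\zeta\le|J(A+\zeta)-J(A)|\,|\zeta|\le C\omega_A(|\zeta|).\tag{2}$$

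**LEMMA 1.** *Let $\tau$ be a field with $[\tau]\le1$, and let $k$ be the integer part of $p_+$.*

(a) *For each $A\in\mathbb M$ and $r>0$ there is a polynomial map $\Pi:\mathbb M\to\mathbb M$ of degree less than $k$ such that*
$$(\Pi(\zeta+\eta)-\Pi(\zeta))\cdot\eta=0\qquad(\zeta\in\mathbb M,\ \operatorname{rank}\eta=1),\tag{3}$$
$$|\tau(A+\zeta)-\Pi(\zeta)|\le C\omega_A(r)/r\qquad(|\zeta|\le r).\tag{4}$$
*If $\tau$ is a gradient, $\Pi$ can be chosen to be a gradient.*

(b) *For each $\varepsilon>0$ there is $C'$ such that for all $\xi,\zeta\in\mathbb M$,*
$$|\tau(\xi+\zeta)-\tau(\xi)|\le\varepsilon(1+|\xi|)^{p-1}+C'|\zeta|^{p-1}.$$

PROOF. Let $y\in\mathbb M\setminus\{0\}$. The rank-one matrices $\eta$ with $y\cdot\eta\ne0$ are dense among all rank-one matrices, so they span $\mathbb M$. By compactness of the unit sphere, there are rank-one matrices $\eta_1,\dots,\eta_L$ such that the linear map
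$$S(y):\zeta\mapsto\sum_l(y\cdot\eta_l)^2(\zeta\cdot\eta_l)\,\eta_l$$
is invertible for every $y\neq0$.

Let $g_l$ be the distributional derivative of $\tau\cdot\eta_l$ in the direction $\eta_l$. The functions $(J\pm\tau)\cdot\eta_l$ are nondecreasing in that direction, and $J\in W^{1,1}_{\rm loc}$. Hence $g_l$ is a function, and $|g_l(z)|\le C(\mu+|z|)^{p-2}$.

The mean of $(\mu+|z|)^{p-2}$ over a ball $B(\xi,s)$ is at most $C(\mu+|\xi|+s)^{p-2}$. This is clear if $p\ge2$ or $\mu+|\xi|\ge2s$. In the remaining case, integrate $|z|^{p-2}$ over $B(0,3s)$. For a Schwartz function $H$ write $H_s=s^{-mn}H(\cdot/s)$. Summation over dyadic annuli then gives
$$|H_s*g_l(\xi)|\le C(H,p)\,s^{-2}\omega_\xi(s).\tag{5}$$

Fix an even real function $\hat\rho\in C_c^\infty(\mathbb M)$ equal to $1$ near $0$, let $\rho$ be its inverse Fourier transform, and put $\tau^s=\rho_s*\tau$. Define $\mathbb M$-valued Schwartz functions $H^l$ by
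$$\widehat{H^l}(y)=-i\,(\hat\rho(y)-\hat\rho(2y))\,(y\cdot\eta_l)\,S(y)^{-1}\eta_l .$$
We have $\hat g_l=i(y\cdot\eta_l)(\hat\tau\cdot\eta_l)$, and $(y\cdot\eta_l)S(y)^{-1}$ is homogeneous of degree $-1$. Therefore $\tau^s-\tau^{2s}=s\sum_lH^l_s*g_l$. Applying (5) to the $H^l$ and their derivatives, we find
$$|D^j(\tau^s-\tau^{2s})(\xi)|\le Cs^{-1-j}\omega_\xi(s)\qquad(0\le j\le k).\tag{6}$$

As $s\to0$, $\tau^s\to\tau$ pointwise. Sum (6) with $j=0$ over $s=r/2,r/4,\dots$. By (1) and $p_->1$,
$$|\tau(\xi)-\tau^r(\xi)|\le C\omega_\xi(r)/r.\tag{7}$$
The growth condition gives
$$|D^j\tau^s(\xi)|\le CKs^{-j}(1+|\xi|+s)^{p-1}\qquad(0\le j\le k).\tag{8}$$
Since $k>p-1$, it follows that $D^k\tau^s\to0$ pointwise as $s\to\infty$. Sum (6) with $j=k$ over $s=r,2r,\dots$. By (1) and $k+1>p_+$,
$$|D^k\tau^r(\xi)|\le Cr^{-1-k}\omega_\xi(r).$$
Let $\Pi_0$ be the Taylor polynomial of degree $k-1$ of $\zeta\mapsto\tau^r(A+\zeta)$ at $0$. The last estimate, (7) and (1) show that $\Pi_0$ satisfies (4). If $\tau$ is a gradient, so are $\tau^r$ and $\Pi_0$.

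To achieve (3), consider the finite-dimensional space of polynomial maps of degree less than $k$, or its subspace of gradients if $\tau$ is a gradient. On it define the seminorm
$$\delta(\Pi)=\sup\{|(\Pi(\zeta')-\Pi(\zeta))\cdot(\zeta'-\zeta)|:\ |\zeta|,|\zeta'|\le1,\ \operatorname{rank}(\zeta'-\zeta)\le1\}.$$
Its kernel consists of the maps satisfying (3), because (3) with $\eta=a\otimes b$ is a polynomial identity in $\zeta,a,b$. By equivalence of norms on the quotient, the uniform distance on the unit ball from any $\Pi$ to this kernel is at most $C\delta(\Pi)$. From $[\tau]\le1$, (1), (2) and (4) for $\Pi_0$ we get $\delta(\Pi_0(r\,\cdot))\le C\omega_A(r)/r$. Replacing $\Pi_0(r\,\cdot)$ by a nearest element of the kernel proves (a).

For (b), let $R=1+|\xi|$, $0<\theta<1$ and $r=\theta R$. If $|\zeta|\le\theta^2R$, then (7), (1) and (8) with $j=1$ give
$$|\tau(\xi+\zeta)-\tau(\xi)|\le C(\theta^{p_--1}+K\theta)R^{p-1}.$$
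This is at most $\varepsilon R^{p-1}$ for small $\theta$. If $|\zeta|>\theta^2R$, the growth condition bounds the left side by $C'|\zeta|^{p-1}$. Q.E.D.

A polynomial $N$ on a space of matrices with $n$ columns is a *null Lagrangian* if $\int_{\mathbb R^n}(N(\nabla w)-N(0))\,dx=0$ for every compactly supported Lipschitz map $w$. A polynomial that is affine along all rank-one lines is an affine combination of minors, and hence a null Lagrangian [2, Chapter 5].

The next lemma uses the Lipschitz truncation of Acerbi and Fusco [1], summed over all levels as in Lewis [12]. Estimates of this kind for particular integrands, such as $\det\zeta\,\log|\zeta|$, belong to the theory of nonlinear commutators; see Iwaniec [7].

**LEMMA 2.** *Let $\omega=\omega_A$, and let $G$ be a continuous real function on the $l\times n$ matrices with $G(0)=0$. Suppose that for every $r>0$ there is a null Lagrangian $N_r$ with $|G(\zeta)-N_r(\zeta)|\le\omega(r)$ for $|\zeta|\le r$. Then*
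$$\Big|\int G(\nabla v)\,dx\Big|\le C\int\omega(|\nabla v|)\,dx\qquad\text{for all }v\in C_c^\infty(\mathbb R^n;\mathbb R^l).$$

PROOF. Let $M$ be the Hardy–Littlewood maximal function of $|\nabla v|$, and put $E_j=\{M>2^j\}$ for $j\in\mathbb Z$. These sets are open and bounded, decrease with $j$, and are empty for large $j$. We recall the standard estimates
$$|E_j|\le C2^{-j}\int_{\{|\nabla v|>2^{j-1}\}}|\nabla v|\,dx,\qquad|v(x)-v(x')|\le C|x-x'|\,(M(x)+M(x')).$$
By the second, the restriction of $v$ to $\mathbb R^n\setminus E_j$ has a Lipschitz extension $v_j$ to $\mathbb R^n$ with $|\nabla v_j|\le C_12^j$, where $C_1=C_1(l,n)$. Each $v_j$ has compact support, $v_j=v$ for large $j$, and $\nabla v_{j+1}=\nabla v_j$ almost everywhere outside $E_j$.

Take $r=C_12^{j+1}$. Since $\int(N_r(\nabla v_{j+1})-N_r(\nabla v_j))=0$,
$$\Big|\int\big(G(\nabla v_{j+1})-G(\nabla v_j)\big)\Big|=\Big|\int_{E_j}\big((G-N_r)(\nabla v_{j+1})-(G-N_r)(\nabla v_j)\big)\Big|\le C\omega(2^j)|E_j|.$$
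Comparing $v_j$ with the zero map in the same way gives
$$\Big|\int G(\nabla v_j)\Big|\le C\omega(2^j)\,(|E_j|+|\operatorname{supp}v|).$$
This tends to $0$ as $j\to-\infty$, because $|E_j|=O(2^{-j})$ and $\omega(2^j)=O(2^{jp_-})$. Telescoping and using (1), we obtain
$$\Big|\int G(\nabla v)\Big|\le C\sum_j\omega(2^j)|E_j|\le C\int|\nabla v|\sum_{2^j<2|\nabla v|}2^{-j}\omega(2^j)\le C\int\omega(|\nabla v|).\qquad\text{Q.E.D.}$$

**LEMMA 3.** *Let $\tau$ be a field with $[\tau]<\infty$, let $A\in\mathbb M$, and let $v,\varphi\in W^{1,p}(\mathbb R^n;\mathbb R^m)$ have compact support. If $\tau$ is a gradient, or if $p<3$ and $\varphi=v$, then*
$$\Big|\int\tau(A+\nabla v)\cdot\nabla\varphi\,dx\Big|\le C[\tau]\int\big(\omega_A(|\nabla v|)+\omega_A(|\nabla\varphi|)\big)\,dx.\tag{9}$$

PROOF. By mollification we may take $v$ and $\varphi$ smooth. Replacing $\tau$ by $\tau/t$ and letting $t\downarrow[\tau]$, it suffices to assume $[\tau]\le1$ and prove (9) without the factor $[\tau]$. For $r>0$ let $\Pi$ be given by Lemma 1.

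If $\tau$ is a gradient, then $\Pi=DN$, and $N$ is a null Lagrangian by (3). Differentiating $\int(N(\nabla w+s\nabla w')-N(0))=0$ at $s=0$ shows that $(\zeta,\zeta')\mapsto\Pi(\zeta)\cdot\zeta'$ is a null Lagrangian on the $2m\times n$ matrices. By (4), it differs from $G(\zeta,\zeta')=\tau(A+\zeta)\cdot\zeta'$ by at most $C\omega_A(r)$ on the ball of radius $r$. Apply Lemma 2 to $G/C$ and the map $(v,\varphi)$.

If $p<3$, then $k=2$, so $\Pi$ is affine. By (3), the quadratic part of $\Pi(\zeta)\cdot\zeta$ vanishes on rank-one matrices. Thus $\Pi(\zeta)\cdot\zeta$ is a null Lagrangian, and Lemma 2 applies in the same way to $G(\zeta)=\tau(A+\zeta)\cdot\zeta$. Q.E.D.

PROOF OF THEOREM 1. (i) By (2) and (9) there is $C_0$ such that, for $t\ge C_0[\tau]$, the field $\sigma=tJ+\tau$ is quasimonotone:
$$\int\sigma(A+\nabla v)\cdot\nabla v\,dx\ge0\tag{10}$$
for all $A$ and all compactly supported $v\in W^{1,p}$. We pass from (10) to (P) by the usual localization (compare [11], [18]).

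Let $u_\nu\rightharpoonup u$ in $X$, and extend $v_\nu=u_\nu-u$ by zero. Passing to a subsequence, we may assume that $|\nabla v_\nu|^p\,dx$ converges weakly to a finite measure $\gamma$. Let $\varepsilon>0$. Since $[\sigma]<\infty$, Lemma 1(b) applies to a positive multiple of $\sigma$. With Hölder's inequality it gives
$$\Big|(T_\sigma u_\nu,v_\nu)-\int_\Omega\sigma(a+\nabla v_\nu)\cdot\nabla v_\nu\Big|\le\varepsilon\quad\text{for all }\nu,$$
provided that $a$ is close enough to $\nabla u$ in $L^p(\Omega;\mathbb M)$. Choose such an $a$ with a constant value $A_Q$ on each of finitely many open cubes $Q$ of a grid, whose closures cover $\Omega$. We choose the position of the grid so that $\gamma(\partial Q)=0$ for each $Q$.

Let $\chi\in C_c^\infty(Q)$, $0\le\chi\le1$, and let $F$ be the closure of $\{x\in Q:\chi(x)\ne1\}$. Applying (10) to $\chi v_\nu$, we get
$$\int_Q\sigma(A_Q+\nabla v_\nu)\cdot\nabla v_\nu\ge-C'\int_F\big(1+|A_Q|^p+|\nabla v_\nu|^p+|\nabla\chi|^p|v_\nu|^p\big),$$
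with $C'$ independent of $\chi$ and $\nu$. Since $v_\nu\to0$ in $L^p$, the lower limit of the left side is at least $-C'((1+|A_Q|^p)|F|+\gamma(F))$. This bound tends to $0$ as $F$ shrinks to $\partial Q$. Summing over $Q$ and letting $\varepsilon\to0$ gives
$$\liminf\,(T_\sigma u_\nu,u_\nu-u)\ge0.\tag{11}$$
The argument applies to every subsequence, so (11) holds for the original sequence. This proves (P).

If $t>C_0[\tau]$, write $T_{tJ+\tau}=T_\sigma+\kappa T_J$ with $\sigma=C_0[\tau]J+\tau$ and $\kappa>0$. The operator $T_J$ is coercive and of type $(S)^+$. The sum inherits the first property by (10) with $A=0$, and the second by (11).

(ii) Let $N_1(\xi)=\xi_{11}$, $N_2(\xi)=\xi_{11}\xi_{22}-\xi_{12}\xi_{21}$, and
$$\tau_0=N_1\,DN_2-N_2\,DN_1 .$$
This map is quadratic, so it is a field for $p\ge3$. Along a line with rank-one direction $\eta$, both $N_1$ and $N_2$ are affine. Their Wronskian $\tau_0\cdot\eta$ is therefore constant, and $[\tau_0]=0$.

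On the other hand, $\tau_0(\xi)\cdot\xi=N_1(\xi)N_2(\xi)$. For $v\in C_c^\infty((0,1)^n;\mathbb R^m)$, integration by parts gives
$$\int\tau_0(\nabla v)\cdot\nabla v=\int v_2\,\big(\partial_{11}v_1\,\partial_2v_1-\partial_1v_1\,\partial_{12}v_1\big),$$
where $v_1,v_2$ are the first two components of $v$. Take $v_1$ equal to $x_1^2+x_2$ on a small ball, and take $v_2$ to be the negative of the expression in parentheses. Then the integral is negative. For $\tau=s\tau_0$ with $s$ large, we have $[\tau]=0$ and
$$I=\int(J+\tau)(\nabla v)\cdot\nabla v<0 .$$
Divide a cube $Q\subset\Omega$ into $\nu^n$ equal cubes of side $\ell$. On the one with corner $x_i$, put $u_\nu(x)=\ell\,v((x-x_i)/\ell)$, and put $u_\nu=0$ outside $Q$. Then $u_\nu\rightharpoonup0$, while $(T_{J+\tau}u_\nu,u_\nu)=|Q|\,I<0$ for all $\nu$. Q.E.D.

**2.** By an *integrand* we mean a function $W\in C^1(\mathbb M)$ such that $DW$ is a field. The functional $f(u)=\int_\Omega W(\nabla u)\,dx$ is then of class $C^1$ on $X$, with $f'=T_{DW}$. Put
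$$e(u)=\int_\Omega V(\nabla u)\,dx,\qquad g(u)=\int_\Omega|u|^p\,dx .$$
For higher eigenfunctions we use the following form of the Lusternik–Schnirelmann theorem.

**LEMMA 4** (Szulkin [16]). *Let $\Sigma$ be a closed symmetric $C^1$ submanifold of a real Banach space, with $0\notin\Sigma$, containing compact symmetric sets of arbitrarily large genus. An even $C^1$ function on $\Sigma$ that is bounded below and satisfies the Palais–Smale condition has infinitely many pairs of critical points.*

**THEOREM 2.** (i) *Let $\psi$ be an integrand and $h(u)=\int_\Omega\psi(\nabla u)\,dx$. If $e+h$ and $e-h$ are weakly sequentially lower semicontinuous on $X$, then $(C_0e+h)'$ and $(C_0e-h)'$ satisfy* (P).

(ii) *Let $W$ be an integrand with $[DW-J]<1/C_0$. Then $f$ is weakly sequentially lower semicontinuous and attains its infimum on every nonempty weakly sequentially closed subset of $X$. If $W$ is even, the problem $f'u=\lambda g'u$, $g(u)=1$, has infinitely many pairs of eigenfunctions $\pm u$.*

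PROOF. (i) By Morrey's theorem [13], [2], semicontinuity implies that $V\pm\psi$ are convex along rank-one lines. (Its proof perturbs an affine map inside a cube, so the boundary condition plays no role.) Hence $[D\psi]\le1$, and Theorem 1 applies.

(ii) Put $\kappa=1-C_0[DW-J]>0$. By Theorem 1, $f'$ satisfies (P) and is of type $(S)^+$. By (10) with $A=0$, $(f'u,u)\ge\kappa(e'u,u)$. Integration along rays gives
$$f(u)-f(0)\ge\kappa\,(e(u)-e(0)),$$
so $f$ is coercive and bounded below. The first two assertions now follow from [5, Theorem 1 and the Remark after it].

Let $W$ be even and $\Sigma=\{g=1\}$. The intersection of $\Sigma$ with a $j$-dimensional subspace has genus $j$. Suppose that $u_\nu\in\Sigma$, that $f(u_\nu)$ is bounded, and that $f'u_\nu-\lambda_\nu g'u_\nu\to0$. Then $u_\nu$ is bounded, and pairing with $u_\nu$ shows that $\lambda_\nu$ is bounded. Along a subsequence, $u_\nu\rightharpoonup u$ in $X$ and $u_\nu\to u$ in $L^p$. Thus $(f'u_\nu,u_\nu-u)\to0$, and $u_\nu\to u$ by $(S)^+$. This is the Palais–Smale condition, and Lemma 4 completes the proof. Q.E.D.

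REMARK. Part (i) has no analogue for abstract functionals. On $\ell^2$ let
$$e(u)=\|u\|^2,\qquad h_k(u)=\sum_iu_i^2\sin(k\log|u_i|),$$
where terms with $u_i=0$ are zero. The function $h_k$ has a Lipschitz derivative. Both $e+h_k$ and $e-h_k$ are sums of nonnegative continuous functions of the coordinates, so they are weakly lower semicontinuous. Let $u^\nu$ be $s=\exp(\pi/k)$ times the $\nu$th unit vector. Then $u^\nu\rightharpoonup0$ and $((te+h_k)'u^\nu,u^\nu)=(2t-k)s^2$. Hence (P) requires $t\ge k/2$, and no constant serves for all $k$.

**3.** Let now $p=2$, so that $J(\xi)=\xi$ and $\omega_A(r)=r^2$. Müller and Šverák [14] constructed smooth uniformly elliptic Euler–Lagrange systems with Lipschitz solutions that are nowhere $C^1$. Everywhere regularity is classical when the full Hessian of the integrand is close to a multiple of the identity [9]. For Legendre–Hadamard systems, it is known for solutions whose gradients are small in BMO [6]. The next theorem assumes neither.

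**THEOREM 3.** *Let $p=2$ and $0<\alpha<1$. There is $\varepsilon=\varepsilon(m,n,\alpha)>0$ with the following property. If $W$ is an integrand with $[DW-J]\le\varepsilon$ and $\lambda\in\mathbb R$, then every weak solution $u\in W^{1,2}_{\rm loc}(\Omega;\mathbb R^m)$ of*
$$-\operatorname{div}DW(\nabla u)=\lambda u$$
*belongs to $C^{1,\alpha}_{\rm loc}(\Omega;\mathbb R^m)$.*

PROOF. Put $\tau=DW-J$. Replacing $\varphi$ by $s\varphi$ in (9) and optimizing in $s>0$, we get
$$\Big|\int\tau(A+\nabla v)\cdot\nabla\varphi\Big|\le C\varepsilon\|\nabla v\|_2\|\nabla\varphi\|_2 .\tag{12}$$
For concentric balls $B_R$ with closure in $\Omega$, let $\Phi(R)=\min_A\int_{B_R}|\nabla u-A|^2$. This function is nondecreasing in $R$.

Fix $R$, and let $A$ be the mean of $\nabla u$ on $B_R$. Let $\ell$ be the affine map with gradient $A$ and the same mean on $B_R$ as $u$. Put $v=\chi(u-\ell)$, where $\chi\in C_c^\infty(B_R)$, $0\le\chi\le 1$, $\chi=1$ on $B_{R/2}$ and $|\nabla\chi|\le C/R$. Then $\nabla u=A+\nabla v$ on $B_{R/2}$, and Poincaré's inequality gives $\|\nabla v\|_2^2\le C\Phi(R)$.

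Let $w$ be the harmonic map of $B_{R/2}$ into $\mathbb R^m$ with $\varphi=u-w\in W_0^{1,2}(B_{R/2};\mathbb R^m)$. Testing the equation with $\varphi$ gives
$$\|\nabla\varphi\|_2^2=-\int\tau(A+\nabla v)\cdot\nabla\varphi+\lambda\int u\cdot\varphi .$$
By (12) and Poincaré's inequality,
$$\|\nabla\varphi\|_2^2\le C\varepsilon^2\Phi(R)+C\lambda^2R^2\int_{B_R}|u|^2 .$$
The interior estimates for $w$ now yield, for $0<\theta\le\frac12$,
$$\Phi(\theta R)\le C_2(\theta^{n+2}+\varepsilon^2)\,\Phi(R)+C\lambda^2R^2\int_{B_R}|u|^2,$$
with $C_2=C_2(m,n)$. Fix $\theta$, and then $\varepsilon$, so that $C_2(\theta^{n+2}+\varepsilon^2)\le\frac12\theta^{n+2\alpha}$. Iteration gives the implication
$$\int_{B_R}|u|^2=O(R^\beta)\quad\Longrightarrow\quad\Phi(R)=O\big(R^{\min(\beta+2,\,n+2\alpha)}\big).\tag{13}$$
Here and below the bounds hold as $R\to0$, locally uniformly in the center.

The hypothesis of (13) holds for $\beta=0$. Suppose that it holds for some $\beta$, and let $0\le\beta'<n$ and $\beta'\le\beta+2$. Campanato and Morrey spaces coincide for exponents below $n$ [3, Chapter III]. Hence (13) gives $\int_{B_R}|\nabla u|^2=O(R^{\beta'})$. Poincaré's inequality and the same fact then give $\int_{B_R}|u|^2=O(R^{\beta'})$.

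Each $\beta<n$ is therefore reached in finitely many steps. Taking $\beta\ge n+2\alpha-2$, we obtain $\Phi(R)=O(R^{n+2\alpha})$. By Campanato's criterion [3], $\nabla u\in C^{0,\alpha}_{\rm loc}$. Q.E.D.

REMARK. The hypotheses of Theorems 2(ii) and 3 imply neither polyconvexity of $W$ nor convexity of $f$. Let $m,n\ge2$, and let $N_2$ be the minor used in §1. Take a smooth function $\vartheta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $b>2$ and $0<\delta\le1$ put
$$W(\xi)=\tfrac12|\xi|^2+b\,\vartheta(\delta\log|\xi|)\,N_2(\xi).$$
This is a smooth even integrand. Since $N_2$ is affine along rank-one lines, direct differentiation gives $[DW-J]\le C'b\delta$, with $C'$ depending only on $\vartheta$. Thus both theorems apply for every $b$, once $\delta$ is small.

If $W$ were polyconvex, then on the upper left $2\times2$ block it would lie above a linear function plus $c_0N_2$, for some $c_0\in\mathbb R$. Evenness removes the linear function. Evaluating at $\operatorname{diag}(s,\pm s)$ for small and for large $s$ gives $|c_0|\le1$ and $|b-c_0|\le1$. This is impossible for $b>2$.

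Finally, take a ball $B=B(x_0,R)$ with closure in $\Omega$, and $\varphi\in C_c^\infty(\Omega;\mathbb R^m)$ with $N_2(\nabla\varphi)=-1$ on $B$. Let $u(x)=(R-|x-x_0|)^+a$, where $a\in\mathbb R^m$ and $|a|>\exp(1/\delta)$. For small $|t|$, $f(u+t\varphi)$ is a quadratic polynomial in $t$ with leading coefficient $\frac12\|\nabla\varphi\|_2^2-b|B|$. This is negative for large $b$, whatever the value of $\delta$. For such $b$ and small $\delta$, the operator $f'$ satisfies (P) but is not monotone.

## REFERENCES

1. E. Acerbi and N. Fusco, *Semicontinuity problems in the calculus of variations*, Arch. Rational Mech. Anal. **86** (1984), 125–145.
2. B. Dacorogna, *Direct methods in the calculus of variations*, 2nd ed., Springer, New York, 2008.
3. M. Giaquinta, *Multiple integrals in the calculus of variations and nonlinear elliptic systems*, Princeton Univ. Press, Princeton, N.J., 1983.
4. C. Hamburger, *Quasimonotonicity, regularity and duality for nonlinear systems of partial differential equations*, Ann. Mat. Pura Appl. (4) **169** (1995), 321–354.
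5. P. Hess, *A variational approach to a class of nonlinear eigenvalue problems*, Proc. Amer. Math. Soc. **29** (1971), 272–276.
6. C. Irving, *BMO ε-regularity results for solutions to Legendre–Hadamard elliptic systems*, arXiv:2109.07265.
7. T. Iwaniec, *Nonlinear commutators and Jacobians*, J. Fourier Anal. Appl. **3** (1997), 775–796.
8. S. Kim and B. Yan, *On integral convexity, variational solutions and nonlinear semigroups*, arXiv:2312.05825.
9. A. Koshelev, *Regularity problem for quasilinear elliptic and parabolic systems*, Lecture Notes in Math., vol. 1614, Springer, Berlin, 1995.
10. J. Kristensen, *On the non-locality of quasiconvexity*, Ann. Inst. H. Poincaré Anal. Non Linéaire **16** (1999), 1–13.
11. R. Landes, *Quasimonotone versus pseudomonotone*, Proc. Roy. Soc. Edinburgh Sect. A **126** (1996), 705–717.
12. J. L. Lewis, *On very weak solutions of certain elliptic systems*, Comm. Partial Differential Equations **18** (1993), 1515–1537.
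13. C. B. Morrey, Jr., *Quasi-convexity and the lower semicontinuity of multiple integrals*, Pacific J. Math. **2** (1952), 25–53.
14. S. Müller and V. Šverák, *Convex integration for Lipschitz mappings and counterexamples to regularity*, Ann. of Math. (2) **157** (2003), 715–742.
15. V. Šverák, *Rank-one convexity does not imply quasiconvexity*, Proc. Roy. Soc. Edinburgh Sect. A **120** (1992), 185–189.
16. A. Szulkin, *Ljusternik–Schnirelmann theory on $C^1$-manifolds*, Ann. Inst. H. Poincaré Anal. Non Linéaire **5** (1988), 119–139.
17. B. Yan, *On a class of special Euler–Lagrange equations*, arXiv:2212.12481.
18. K. Zhang, *On the Dirichlet problem for a class of quasilinear elliptic systems of partial differential equations in divergence form*, Partial Differential Equations (Tianjin, 1986), Lecture Notes in Math., vol. 1306, Springer, Berlin, 1988, pp. 262–277.
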